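# An Algebraic Proof of Convexity for Importance Sampling in Markov Usage Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that test cases are generated by a finite absorbing Markov chain, and that its transition probabilities may be changed as long as its arcs are kept. Gutjahr showed that minimizing the expected variance of the resulting unreliability estimator is a convex problem. We prove this theorem by deleting the transitions of a trajectory one at a time. The proof rests on one algebraic identity, uses neither logarithms nor derivatives, and quotes no inequality. It applies to every prior failure model. As supplements, we determine exactly when the problem has a unique solution, and we confirm Gutjahr's conjecture that an optimal chain has at least the error-detection probability of the operational one.

**Keywords:** Markov usage models, statistical testing, importance sampling, variance minimization, convexity.

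## 1 Introduction

A Markov usage model represents each use of a program as a random walk from an initial state to a terminal state (see [7], [8]). Tests drawn from the model allow the failure probability of the program to be estimated without bias, but they seldom reach rare operations, even those that are likely to be faulty. Gutjahr [3] proposed drawing the tests from a chain with shifted transition probabilities and weighting the outcomes by likelihood ratios. His main theorem ([3], Propositions 4.1 and 4.2 and their Corollary) concerns the best such shift. It says that the transition matrices with finite expected variance form a convex set, that the expected variance is convex on this set, and that local minimizers are therefore global.

The proof in [3] counts the visits to each arc, rewrites the contribution of a trajectory as a monomial, shows that the logarithm of this monomial is convex, and passes from log-convexity to convexity. Ryu and Boyd [6] later obtained a related theorem for the natural parameters of an exponential family, using Hölder's inequality and the convexity of the exponential function. Both arguments are short, but both draw on convexity results established beforehand.

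The purpose of this note is to give a proof in which

- the inequality for a single trajectory is obtained from the four arithmetic operations alone, and
- nothing is assumed about the prior failure probabilities, so that the dynamic and static models of [3] are covered together.

The idea is that *a trajectory that is more probable under one chain than under another contains a transition with the same property*. Deleting that transition reduces the convexity inequality to the same inequality with one factor fewer.

Treating one trajectory at a time is taken from [3], and the inequality obtained for each trajectory is classical. The identity we use is the two-term case of the identity behind Chebyshev's sum inequality ([4], section 2.17). It also underlies the familiar product rule for positive convex functions that are monotone in the same direction ([2], Exercise 3.32). Selecting factors by comparison with the whole product is the device of Ehlers's inductive proof of the arithmetic–geometric mean inequality (see [1], Chapter 1). What we contribute is the combination of these two devices into a direct proof of the theorem.

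Section 2 derives the objective function for a countable input domain, and section 3 specializes it to Markov chains. The main theorem is Proposition 4.1 and its Corollary in section 4. Propositions 2.2 and 4.2, on error detection and uniqueness, are supplements and are not used in its proof. Section 5 covers programs whose failure behavior is not determined by the trajectory.

## 2 The expected variance of the unreliability estimator

We use the framework of [3]. Let $D$ be a finite or countable input domain, and let the operational distribution $P$ give probability $p(x)>0$ to each $x\in D$. The unknown functionality $F$ of the program has a prior distribution $Q$. Put $c(x,F)=1$ if a program with functionality $F$ fails on input $x$, and $c(x,F)=0$ otherwise. The *unreliability* of the program and the *prior failure probability* of $x$ are

$$Z(F):=\sum_{x\in D}p(x)\,c(x,F),\qquad c(x):=E_Q(c(x,F)).$$

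A test input $X$ is drawn, independently of $F$, from a distribution $T$ on $D$ with probabilities $t(x)>0$. The unreliability is estimated by

$$S:=\frac{p(X)}{t(X)}\,c(X,F).$$

Define

$$G(T):=\sum_{x\in D}\frac{p(x)^2\,c(x)}{t(x)}\ \in[0,\infty]. \tag{1}$$

The following standard computation, also made in [3], shows that minimizing the expected variance of $S$ amounts to minimizing $G$.

**Proposition 2.1.** The estimator $S$ is unbiased, and

$$E_Q(\operatorname{var}_T(S))=G(T)-E_Q(Z(F)^2). \tag{2}$$

The last term is finite and does not depend on $T$.

**Proof.** For fixed $F$ we have $E_T(S)=\sum_x p(x)c(x,F)=Z(F)\in[0,1]$. Since $c(x,F)^2=c(x,F)$, we also have $E_T(S^2)=\sum_x p(x)^2c(x,F)/t(x)$. The terms of this series are nonnegative, so $E_Q$ may be applied term by term. □

The *error-detection probability* of $T$ is $\Phi_T:=\sum_x t(x)c(x)$, the prior probability that the test ends in a failure. Note that $G(P)=\Phi_P\le 1$. The next statement is an additive form of the well-known Cauchy–Schwarz lower bound for the second moment of an importance sampling estimator.

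**Proposition 2.2.** If $G(T)<\infty$, then $\Phi_T-\Phi_P\ge G(P)-G(T)$.

**Proof.** Expanding the square and using $G(P)=\Phi_P$, we get

$$0\le\sum_{x\in D}c(x)\,\frac{(p(x)-t(x))^2}{t(x)}=G(T)-G(P)+\Phi_T-\Phi_P.\qquad\square$$

## 3 Test distributions of Markov type

Now let $P=(p(i,j))$ be the transition matrix of a chain on $\{1,\dots,n\}$, $n\ge2$, that starts in state 1. State $n$ is absorbing and all other states are transient. An *arc* is a pair $e=(i,j)$ with $i\ne n$ and $p(e)>0$. The loop at $n$ is left out because it contributes only factors equal to 1. The input domain $D$ is the set of *trajectories*, that is, of finite walks from 1 to $n$, each written as the list of its arcs.

Let $\mathcal T_P$ be the set of stochastic matrices with exactly the same zero entries as $P$. For $T=(t(i,j))\in\mathcal T_P$ and any finite list of arcs $y=(e_1,\dots,e_k)$, put

$$t(y):=t(e_1)\cdots t(e_k)>0.$$

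The list may contain repetitions and need not be a walk. For the empty list, $t(y)=1$. The products $p(y)$, $u(y)$, $v(y)$ are formed in the same way from matrices $P$, $U$, $V$.

State $n$ can be reached along arcs from every state, so each chain in $\mathcal T_P$ is absorbed almost surely. The numbers $t(x)$, $x\in D$, therefore form a probability distribution, and section 2 applies. The optimization problem is

$$G(T)\to\min,\qquad T\in\mathcal T_P^{\,\mathrm{fin}}:=\{T\in\mathcal T_P\mid G(T)<\infty\}. \tag{3}$$

Its feasible set contains $P$.

In [3], the function $c$ is built from prior failure probabilities $f(e)$ of the arcs. The dynamic model (A) takes

$$c(e_1,\dots,e_k)=1-\prod_{l=1}^k\bigl(1-f(e_l)\bigr),$$

and (3) is then problem (11) of [3]. The static model (B) takes the same product over the distinct arcs of the trajectory. In what follows, $c:D\to[0,1]$ is arbitrary.

## 4 Convexity by deletion of transitions

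**Proposition 4.1.** Let $U,V\in\mathcal T_P$, and let $\lambda,\mu>0$ with $\lambda+\mu=1$. Then $T:=\lambda U+\mu V$ belongs to $\mathcal T_P$, and

$$G(T)\le\lambda\,G(U)+\mu\,G(V). \tag{4}$$

In particular, $\mathcal T_P^{\,\mathrm{fin}}$ is a convex set and $G$ is a convex function on it.

**Proof.** The matrix $T$ is stochastic and has the same zeros as $P$. For a list of arcs $y$, put $H(y):=\lambda/u(y)+\mu/v(y)$. We show by induction on the length of $y$ that

$$t(y)\,H(y)\ge1. \tag{5}$$

The empty list gives equality. For a nonempty list, we may suppose by symmetry that $u(y)\ge v(y)$. Then $u(e)\ge v(e)$ for some arc $e$ of $y$. Delete one occurrence of $e$, and call the remaining list $y'$. Since $t(e)=\lambda u(e)+\mu v(e)$,

$$
\begin{aligned}
t(e)H(y)-H(y')
&=\lambda\,\frac{t(e)-u(e)}{u(y)}+\mu\,\frac{t(e)-v(e)}{v(y)}\\
&=\lambda\mu\,\frac{\bigl(u(e)-v(e)\bigr)\bigl(u(y)-v(y)\bigr)}{u(y)\,v(y)}.
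\end{aligned}\tag{6}
$$

The right-hand side is nonnegative, so $t(y)H(y)\ge t(y')H(y')\ge1$. This proves (5).

To obtain (4), take $y=x\in D$ in (5), multiply by $p(x)^2c(x)/t(x)$, and sum over $x$. □

**Corollary.** A feasible matrix that minimizes (3) locally also minimizes it globally.

**Proof.** Suppose that $G(V)<G(U)<\infty$. By (4), $G((1-\mu)U+\mu V)<G(U)$ for all $0<\mu<1$. Letting $\mu\to0$ shows that $U$ is not a local minimizer. □

This completes the proof of the main theorem.

The introduction of [3] also announces that the solution is unique. Convexity alone does not give this, and a hypothesis is needed (see Remark 2). Call an arc *free* if at least one other arc leaves the same state. An arc that is not free has probability 1 under every $T\in\mathcal T_P$. We use the usual combination of strict convexity and growth at the boundary; for finite sums of monomials, compare [5], section 7.

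**Proposition 4.2.** Problem (3) has exactly one solution if and only if every free arc lies on a trajectory $x$ with $c(x)>0$.

**Proof.** Suppose that each free arc $e$ lies on such a trajectory $x_e$, and put $\delta_e:=p(x_e)^2c(x_e)>0$.

*Existence.* Since $t(x_e)\le t(e)$, we have $G(T)\ge\delta_e/t(e)$. Hence all matrices with $G(T)\le1$, among them $P$, lie in the compact set

$$\{T\in\mathcal T_P\mid t(e)\ge\delta_e\text{ for every free arc }e\}.$$

The function $G$ is the supremum of the continuous partial sums of (1), so it is lower semicontinuous. It therefore attains a minimum on this set, and a minimizer solves (3).

*Uniqueness.* Inequality (5) is strict whenever $U$ and $V$ differ on an arc of $y$. To see this, note that identity (6) holds for every arc of $y$, so arcs with $u(e)=v(e)$ can be deleted without changing $t(y)H(y)$. Delete these first, and then delete the remaining arcs as in the induction. At the last deletion, the right-hand side of (6) is

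$$\lambda\mu\,\frac{(u(e)-v(e))^2}{u(e)\,v(e)}>0,$$

which gives strictness.

Two distinct solutions $U,V$ would differ on a free arc $e$, making (5) strict for $x_e$. As $c(x_e)>0$ and the sums in (4) are finite, (4) would be strict too. This contradicts the optimality of $U$ and $V$.

*Necessity.* Suppose that a free arc $e$ lies on no trajectory with $c(x)>0$, and that $T$ is a solution. Transfer half of $t(e)$ to another arc leaving the same state. The new matrix belongs to $\mathcal T_P$, and no term of (1) increases. It is therefore a second solution. □

**Remark 1.** The logarithmic proof of (5) needs the convexity of $-\log$ and the fact that log-convex functions are convex. The other standard routes need the second-derivative criterion or the arithmetic–geometric mean inequality. Here identity (6) replaces all of these, and the proof of (5) is valid over any ordered field. Visit counts are also unnecessary, since a repeated arc is just another entry of the list. The logarithmic method does yield more, namely log-convexity and the case of nonintegral exponents, but the theorem requires neither.

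**Remark 2.** In models (A) and (B), the condition of Proposition 4.2 holds if every state is reachable from state 1 and $f(e)>0$ for every free arc. Without the condition, a solution may fail to exist. Take $n=3$, $p(1,2)=p(1,3)=1/2$ and $p(2,3)=1$. Let $f(1,2)=1/2$, and let $f$ vanish on the other two arcs. Then

$$G(T)=\frac{1}{8\,t(1,2)},\qquad 0<t(1,2)<1,$$

and the infimum is not attained. If instead $f$ vanishes on all three arcs, every matrix in $\mathcal T_P$ is a solution.

**Remark 3.** Gutjahr conjectured ([3], Remark 3) that a solution $T_{\mathrm{opt}}$ of (3) satisfies $\Phi_{T_{\mathrm{opt}}}\ge\Phi_P$. This follows from Proposition 2.2, because $P$ is feasible and hence $G(T_{\mathrm{opt}})\le G(P)$. The error-detection probability increases strictly whenever the expected variance decreases strictly.

**Remark 4.** In [3], the convexity theorem is combined with published results on stochastic approximation to justify solving (3) by the Kiefer–Wolfowitz procedure. Proposition 4.1 supplies the same convexity statement for that application. We do not reexamine the convergence of the procedure.

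## 5 Inhomogeneous subdomains

Different program inputs may produce the same trajectory, with only some of them causing a failure. Following section 5 of [3], draw the trajectory $X$ from $T$, and then draw an input from the operational distribution conditioned on $X$. Let $B\in\{0,1\}$ indicate whether the program fails on this input. Let $c(x,F)\in[0,1]$ now denote the probability that $B=1$, given $X=x$ and $F$. Keep the definitions of $Z(F)$ and $c(x)$, and use the estimator

$$\bar S:=\frac{p(X)}{t(X)}\,B.$$

Because $B^2=B$, for fixed $F$ we have

$$E_T(\bar S)=Z(F),\qquad E_T(\bar S^2)=\sum_{x\in D}\frac{p(x)^2\,c(x,F)}{t(x)}.$$

Thus (2) holds for $\bar S$. In [3], the use of $c(x)=E_Q(c(x,F))$ in this setting is regarded as an approximation, but for the estimator $\bar S$ it is exact. Minimizing the expected variance is again problem (3), and Propositions 2.2, 4.1 and 4.2 and the Corollary apply unchanged.
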